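# A SHARP THRESHOLD FOR RANDOM GENERALIZED NASH EQUILIBRIUM PROBLEMS AND THEIR SOLUTION BY PENALTY METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized Nash equilibrium problems (GNEPs) with a fixed number of players and arbitrary quadratic objective functions whose Jaco-Hessian is positive definite and well conditioned. Each player has his own linear coupling constraints. Their coefficients are independent centered Gaussians, and their number is proportional to the dimension. We show that one explicit number, the *load*, decides whether such a problem can be solved. If the load is below one, there is exactly one equilibrium, and a penalty method with fixed penalty parameters converges to it at a linear rate independent of the dimension. If the load is above one, there is no equilibrium, although the problem is feasible and the extended Mangasarian-Fromovitz condition holds everywhere. For a load bounded away from one, both statements fail with exponentially small probability. When the Jaco-Hessian is the identity and all variances are equal, the threshold is $\sum_\nu m_\nu/n_\nu=2$, where player $\nu$ has $n_\nu$ variables and $m_\nu$ constraints.

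**Key Words:** Generalized Nash equilibrium problem, Exact penalty function, Jaco-Hessian, Average-case analysis, Phase transition.

## 1 Introduction

A Generalized Nash Equilibrium Problem (GNEP) involves $N$ players. Player $\nu$ controls $x^\nu\in\mathbb R^{n_\nu}$, and we write $\mathbf x=(x^\nu,\mathbf x^{-\nu})\in\mathbb R^n$ for the vector of all strategies. We deal with the linear-quadratic case, in which player $\nu$ solves

$$
\begin{array}{ll}
\min_{x^\nu}&\theta_\nu(\mathbf x):=\tfrac12(x^\nu)^TQ_{\nu\nu}x^\nu+(x^\nu)^T\big(\sum_{\mu\ne\nu}Q_{\nu\mu}x^\mu+d^\nu\big)\\
\text{s.t.}&g^\nu(\mathbf x):=\sum_{\mu}A_{\nu\mu}x^\mu-b^\nu\le0,
\end{array}\tag{1}
$$

with $Q_{\nu\nu}$ symmetric and $b^\nu\in\mathbb R^{m_\nu}$. A *solution* is a point at which all players solve their problems simultaneously. Following Facchinei and Kanzow [14], we call $Q=(Q_{\nu\mu})$ the *Jaco-Hessian*. It need not be symmetric.

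If all constraints are shared by all players and $Q$ is positive definite, then a feasible problem has a solution, which can be obtained from a strongly monotone variational inequality; this goes back to Rosen [20]. Much less is known when, as in (1), every player has his own constraints. For this case, [14] proposes the Penalized Nash Equilibrium Problem (PNEP)

$$
\min_{x^\nu}\ \theta_\nu(\mathbf x)+\rho_\nu\|g^\nu_+(\mathbf x)\|_\gamma,\qquad\nu=1,\dots,N,\tag{2}
$$

where $\gamma\in(1,\infty)$ and $g_+=\max\{0,g\}$. The resulting method is shown to work under the Extended Mangasarian-Fromovitz Constraint Qualification (EMFCQ), provided that a solver for (2) is available and that the iterates stay bounded. Two questions are left open there. The first is when the iterates do stay bounded; every failure reported in [14] is due to an unbounded sequence. The second is whether positive definiteness of the Jaco-Hessian helps for unshared constraints, as the experiments suggested.

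Later work has given further conditions for exact penalization [4] and for augmented Lagrangian methods [17]. It has also identified classes on which contraction methods [19], interior point methods [15], or Lemke's method [21] succeed. These are sufficient conditions. In the worst case, monotonicity is not enough: with unshared linear constraints the problem is PPAD-hard [6]. Debreu's existence theorem [13] needs compact strategy sets, and so does not address boundedness.

We answer both questions for typical instances. The objective functions are arbitrary, subject to uniform bounds and positive definiteness, and the constraints are Gaussian. We exhibit a deterministic number $\Lambda$, computed from $Q$, the dimensions, and the variances, such that $\Lambda=1$ is both the threshold for existence of a solution and the threshold for linear convergence of a penalty method. Away from the critical value, the model therefore has no phase in which solutions exist but are hard to find. For $N$ equal players, $Q=I$, and equal variances, the $n$ variables support about $2n/N$ unshared constraints in total. By the theorem of Wendel and Cover [24, 11], they support about $2n$ shared ones. We know of no earlier sharp threshold of this kind for GNEPs.

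The closest probabilistic results concern complementarity problems in ecology. Transitions for nonsymmetric models were predicted by the nonrigorous cavity method in [10, 7], and a symmetric model was analyzed rigorously in [3]. Our resolvent equations are of a type familiar from least-norm regression [16].

Several of our tools are borrowed. Random sign changes of constraints come from the average-case analysis of pivoting methods [2, 22]. The comparison of a random model with a planted one is standard in random constraint satisfaction [1]. Lemma 4.2 is the Gaussian conditioning technique of [8], and counting linear pieces to obtain uniform estimates is done in [9]. The main new step is Lemma 3.3. It shows that the equations suggested by the cavity method hold at *every* solution, however large, with no monotonicity of the KKT system and no a priori uniqueness.

We use the following notation. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and the Frobenius norm, $\mathbf 1$ is a vector of ones, and $m=\sum_\nu m_\nu$. The vector $P_\nu z\in\mathbb R^n$ agrees with $z$ in block $\nu$ and is zero elsewhere; we also use this for $z\in\mathbb R^{n+1}$. For a vector with $N$ blocks we put

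$$[\mathbf x]:=(\|x^1\|^2,\dots,\|x^N\|^2)^T.$$

We split $A=(A_{\nu\mu})$ as $A=B+C$, where $B$ is its block diagonal part, and set $M:=AQ^{-1}B^T$. For a set $S$ of constraints, $S_\nu$ is the part belonging to player $\nu$, the matrices $A_S,B_S$ consist of the rows in $S$, and $M_S:=A_SQ^{-1}B_S^T$.

## 2 The Penalty Algorithm and the Threshold

Fix $N\ge2$ and $\kappa\ge2$. The dimension $n$ is large.

**Assumption 2.1**

(a) $Q$ and $d$ are deterministic, $\|Q\|\le\kappa$, $\|d\|\le\kappa$, and $\mathbf x^TQ\mathbf x\ge\|\mathbf x\|^2/\kappa$ for all $\mathbf x$.

(b) $n/\kappa\le m_\nu\le(2-1/\kappa)n_\nu$ for all $\nu$.

(c) The entries of $(A,b)$ are independent centered Gaussians. Those of $b$ have variance $1$. Those of $A_{\nu\mu}$ have variance $\sigma_{\nu\mu}^2$, where $\sigma_{\nu\nu}=1$ and $1/\kappa\le\sigma_{\nu\mu}\le\kappa$.

The letters $c,K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $N$, $\kappa$, and the gap $\eta$ introduced below. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ke^{-cn}$. In such probability bounds, and only there, the constants may also depend on tolerances such as $\delta$ and $\varepsilon$. We may always assume that $n$ is large.

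We use three standard facts.

* **(F1)** For $a\le a'$, the singular values of a standard Gaussian $a\times a'$ matrix lie within $\sqrt a+u$ of $\sqrt{a'}$ with probability at least $1-2e^{-u^2/2}$ [12].
* **(F2)** Let $\zeta$ be standard Gaussian of dimension $a\in[cn,Kn]$, and let $\|H\|\le1$, $\|h\|\le1$, $\delta>0$. Then w.o.p. $|\zeta^TH\zeta-\operatorname{tr}H|\le\delta n$, $|h^T\zeta|\le\delta\sqrt n$, and $\big|\|\zeta\|_1-a\sqrt{2/\pi}\big|\le\delta n$ [23]. Dividing by $\|\zeta\|$ gives the corresponding estimates for a uniform unit vector.
* **(F3)** If an $a\times a'$ matrix $Y$ has independent, symmetrically distributed rows with densities, then $Yv<0$ is solvable with probability $2^{1-a}\sum_{i<a'}\binom{a-1}{i}$ [24, 11].

By (F1), w.o.p. $\|A\|$, $\|B\|$, $\|C\|$, $\|b\|$ are $O(\sqrt n)$. By (F3) and Assumption 2.1(b), w.o.p.

$$
\text{each of the systems } Bv<0 \text{ and } Av<0 \text{ is solvable.}\tag{3}
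$$

The first system shows that each player's problem is feasible whatever the rivals do, and that the EMFCQ holds at every point. The second shows that the GNEP has feasible points.

We now define the load. Let $p_\nu:=m_\nu/2$ and $V:=(\sigma^2_{\nu\mu})\in\mathbb R^{N\times N}$. For $\tau\in\mathbb R^N_+$, put $T:=\operatorname{diag}(\tau_\nu I_{n_\nu})$ and

$$
R(\tau):=(Q+T)^{-1},\qquad f_\nu(\tau):=\tau_\nu\operatorname{tr}R_{\nu\nu}(\tau),\qquad\Gamma_{\mu\nu}(\tau):=\frac{\tau_\nu^2}{p_\nu}\|R_{\mu\nu}(\tau)\|_F^2 .
$$

Let $\Lambda(\tau)$ be the spectral radius of the $N\times N$ matrix $\Gamma(\tau)V$. Note that $\|R(\tau)\|\le\kappa$ and $\|R(\tau)-R(\tau')\|\le\kappa^2\|\tau-\tau'\|$.

**Lemma 2.2** *The system $f(\tau)=p$ has exactly one solution $\tau^*$, and $\tau^*\in[c,K]^N$. On any fixed compact box in $(0,\infty)^N$, we have $\|\tau-\tau^*\|=O(\|f(\tau)-p\|/n)$, with a constant that also depends on the box.*

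**Proof.** From $(Q+T)R=I$ and $v^TRv\ge\|Rv\|^2/\kappa$ we obtain

$$
n_\nu-f_\nu=\operatorname{tr}(P_\nu QRP_\nu)\le\kappa\sqrt{n_\nu}\,\|RP_\nu\|_F,\qquad\|RP_\nu\|_F^2\le\kappa\operatorname{tr}R_{\nu\nu}.\tag{4}
$$

Since $n_\nu-p_\nu\ge n_\nu/(2\kappa)$, the inequality $f_\nu\le p_\nu$ implies $\tau_\nu\le4\kappa^5$. Since $f_\nu\le\kappa\tau_\nu n$, the inequality $f_\nu\ge p_\nu$ implies $\tau_\nu\ge1/(2\kappa^2)$. The Poincaré-Miranda theorem now gives a solution, and all solutions obey both bounds.

Next, take $\log\tau$ as the variable. Let $u\in\mathbb R^N$, $D=\operatorname{diag}(u_\nu I_{n_\nu})$, and $Y=RT^{1/2}D$. The derivative of $u^Tf$ in the direction $u$ is

$$
\operatorname{tr}(D^2TR)-\operatorname{tr}(DTRDTR)=\operatorname{tr}(Y^TQY)+\|T^{1/2}Y\|_F^2-\operatorname{tr}\big((T^{1/2}Y)^2\big)\ge\frac{\|Y\|_F^2}{\kappa}.
$$

On a compact box this is at least a constant times $n\|u\|^2$. Thus $f/n$ is strongly monotone in $\log\tau$ there, which proves the remaining claims. □

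**Definition 2.3** The *load* of the GNEP is $\Lambda:=\Lambda(\tau^*)$.

From now on, $R$ and $\Gamma$ without argument are evaluated at $\tau^*$. The entries of $\Gamma$ are bounded, and $\Gamma_{\nu\nu}\ge p_\nu/n_\nu$ by the Cauchy-Schwarz inequality. Hence the entries of $\Gamma V$ lie in $[c,K]$, and there is a Perron vector

$$
\psi\in[c,1]^N,\qquad\psi^T\Gamma V=\Lambda\psi^T.\tag{5}
$$

Our algorithm freezes the rivals' variables in the penalty term of (2), and only there. It is a penalized form of the classical fixed-point iteration for quasi-variational inequalities [5].

**Algorithm 2.4** *(Penalty Method with Frozen Coupling)*

**Data:** $\mathbf x^0\in\mathbb R^n$, $\gamma\in(1,\infty)$, and $\rho_\nu>0$ for all $\nu$. Set $k:=0$.

**Step 1:** Let $\mathbf x^{k+1}$ be the Nash equilibrium of the unconstrained game

$$
\min_{x^\nu}\ \theta_\nu(x^\nu,\mathbf x^{-\nu})+\rho_\nu\big\|g_+^\nu\big(x^\nu,(\mathbf x^k)^{-\nu}\big)\big\|_\gamma,\qquad\nu=1,\dots,N.
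$$

**Step 2:** Set $k\leftarrow k+1$ and go to Step 1.

Step 1 asks for a zero of $Q\mathbf x+d+\partial\phi(\mathbf x)$ with $\phi$ finite and convex. This is a strongly monotone problem with a unique solution. The fixed points of the algorithm are exactly the solutions of the PNEP (2).

**Theorem 2.5** *Let Assumption 2.1 hold, and fix $\eta\in(0,1)$.*

(a) *If $\Lambda\ge1+\eta$, then w.o.p. the GNEP (1) has no solution.*

(b) *There are constants $\bar\rho$ and $K$, depending only on $N,\kappa,\eta$, with the following property. If $\Lambda\le1-\eta$ and $\mathbf x^0$ is deterministic with $\|\mathbf x^0\|\le\kappa$, then w.o.p. the GNEP has exactly one solution $\bar{\mathbf x}$, and Algorithm 2.4, with any $\gamma$ and any $\rho_\nu\ge\bar\rho$, satisfies*

$$\|\mathbf x^k-\bar{\mathbf x}\|\le K(1-\eta/5)^k\qquad\forall k\ge0.$$

*Moreover, for every $\varepsilon>0$, w.o.p.*

$$\big\|[\bar{\mathbf x}]-(I-\Gamma V)^{-1}\big([Rd]+\Gamma\mathbf 1\big)\big\|\le\varepsilon.\tag{6}$$

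The proof is given in Sections 3 and 4. We first comment on the statement.

In case (a), nothing is wrong with the constraints themselves. By (3), the same constraints would admit a solution if they were shared. Also by (3), Theorems 2.5 and 2.8 of [14] apply and show that a bounded run of the penalty updating scheme of that paper would produce a solution. Thus, above the threshold, w.o.p. every run of that scheme is unbounded, whichever inner solver satisfying its assumption is used.

In case (b), boundedness is a conclusion, and $O(\log(1/\varepsilon))$ strongly monotone subproblems give accuracy $\varepsilon$. The coupling need not be weak. For equal players and equal variances, the rivals' part of a constraint gradient is typically $\sqrt{N-1}$ times as long as the owner's part.

One may also ask whether the single game (2) is equivalent to the GNEP on the whole space. For the Euclidean norm, this holds under a somewhat stronger condition.

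**Theorem 2.6** *Let Assumption 2.1 hold, fix $\eta\in(0,1)$, and suppose that $\Lambda(\tau)\le1-\eta$ for all $\tau\ge0$ with $f(\tau)\le(1+\eta)p$. Let $\gamma=2$ and let $\rho_\nu\ge1$ be deterministic. Then w.o.p. the PNEP (2) has exactly one solution, namely the solution of the GNEP.*

### 2.1 The Case of Equal Variances

If all $\sigma_{\nu\mu}=1$, then $V$ has rank one, and

$$
\Lambda=\sum_{\nu=1}^N\frac{m_\nu}{2n_\nu^*},\qquad\text{where}\qquad n_\nu^*:=\frac{(\operatorname{tr}R_{\nu\nu})^2}{\|RP_\nu\|_F^2}.
$$

The Jaco-Hessian therefore acts by replacing $n_\nu$ with an effective dimension $n_\nu^*$. Let $\kappa_0:=\|Q\|/\min_{\|\mathbf x\|=1}\mathbf x^TQ\mathbf x$. The two estimates in (4), with their best constants, and the Cauchy-Schwarz inequality give

$$
\frac{(n_\nu-p_\nu)^2}{\kappa_0^2\,n_\nu}\le n_\nu^*\le n_\nu .
$$

So every well-conditioned positive definite Jaco-Hessian tolerates a positive density of unshared constraints, and none tolerates more than the identity. Formula (6) yields $1+\|\bar{\mathbf x}\|^2\approx(1+\|Rd\|^2)/(1-\Lambda)$. The solution disappears at the threshold by escaping to infinity.

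**Corollary 2.7** *Let Assumption 2.1 hold with $Q=I$ and all $\sigma_{\nu\mu}=1$, and fix $\eta\in(0,1)$. If $\sum_\nu m_\nu/n_\nu\ge2+\eta$, then w.o.p. there is no solution. If $\sum_\nu m_\nu/n_\nu\le2-\eta$, then the conclusions of Theorems 2.5(b) and 2.6 hold with $\eta/6$ in place of $\eta$.*

**Proof.** Here $\Lambda(\tau)=\sum_\nu f_\nu(\tau)^2/(p_\nu n_\nu)$, so that $\Lambda=\sum_\nu p_\nu/n_\nu$. In the second case, $f(\tau)\le(1+\eta/6)p$ implies $\Lambda(\tau)\le(1+\eta/6)^2(1-\eta/2)\le1-\eta/6$. □

In the next two examples, $N=2$, $n_1=n_2=n/2$, $m_1=m_2$, $d=0$, and all variances equal one. The first shows that positive definiteness cannot be replaced by invertibility of $Q$ and strong convexity of each player's problem.

**Example 2.8** Let $Q_{11}=Q_{22}=I$, $Q_{12}=Q_{21}=2I$, and $m_1=\lceil\delta n\rceil$. The diagonal blocks of $Q^{-1}$ equal $-I/3$. Stack the four blocks $A_{\nu\mu}$ on top of each other and apply (F1). This shows that w.o.p. $\|(6/n)M+I\|=O(\sqrt\delta)$.

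At a solution, the multiplier satisfies $0\le\lambda\perp b+M\lambda\ge0$. For small $\delta$, complementarity gives $\|(n/6)\lambda\|\le2\|b\|$. Then $b\ge-M\lambda$ gives $\|(-b)_+\|=O(\sqrt\delta)\|b\|$. But w.o.p. $\|(-b)_+\|\ge\|b\|/2$. Hence, for every sufficiently small density $\delta>0$, w.o.p. there is no solution. ◊

The second example shows that adding constraints can restore solvability.

**Example 2.9** Let $Q$ be diagonal. In each block, let one percent of the diagonal entries equal $1$ and the others equal $L$. Put $\varphi=p_1/n_1$, $r_1=\tau^*_1/(1+\tau_1^*)$, and $r_2=\tau_1^*/(L+\tau_1^*)$. Then

$$0.01r_1+0.99r_2=\varphi,\qquad\Lambda=2(0.01r_1^2+0.99r_2^2)/\varphi .$$

As $L\to\infty$, we have $r_2\to0$ if $\varphi<0.01$, and $r_1\to1$ if $\varphi>0.01$. For large fixed $L$, Theorem 2.5 therefore gives the following.

| $m_1/n_1$ | 0.005 | 0.015 | 0.2 | 1.5 |
|---|---|---|---|---|
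| limit of $\Lambda$ (rounded) | 0.50 | 1.50 | 0.36 | 1.50 |
| number of solutions, w.o.p. | 1 | 0 | 1 | 0 |

◊

## 3 Equations Satisfied by Every Solution

We treat two models at once. The *coupled* model is that of Assumption 2.1. The *decoupled* model, needed in Section 4, has $\sigma_{\nu\mu}=0$ for $\mu\ne\nu$, so that $A=B$ and $V=I$. In it, the entries of $b^\nu$ may have any standard deviation $\sigma_{\nu0}\in[1/\kappa,\kappa]$. In the coupled model, $\sigma_{\nu0}=1$. We put $V_0:=(\sigma_{10}^2,\dots,\sigma_{N0}^2)^T$.

In both models, the rows of $(A,b)$ belonging to player $\nu$ can be written as $W_\nu\Sigma_\nu$. Here $W_\nu$ is a standard Gaussian $m_\nu\times(n+1)$ matrix, and $\Sigma_\nu$ is the diagonal matrix of standard deviations. We denote by $W$ the stack of the $W_\nu$. A *flip* multiplies some rows of $W$ by $-1$.

A point $\mathbf x$ solves the GNEP if and only if, for some $\lambda$,

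$$
Q\mathbf x+d+B^T\lambda=0,\qquad0\le\lambda\perp b-A\mathbf x\ge0.\tag{7}
$$

**Definition 3.1** A *candidate with support $S$* is a measurable rule that depends only on the rows of $(A,b)$ in $S$ and returns either nothing or a pair $(\mathbf x,\lambda)$. It is required to have the following properties.

(i) $\lambda_i=0$ for $i\notin S$, and almost surely $\lambda_i\ne0$ for $i\in S$.

(ii) $Q\mathbf x+d+B^T\lambda=0$, and $A_{S_\nu}\mathbf x-b_{S_\nu}=t_\nu\lambda_{S_\nu}$ for some numbers $t_\nu\ge0$.

(iii) If each $W_{S_\nu}$ is replaced by $O_\nu W_{S_\nu}$ with $O_\nu$ orthogonal, then the rule returns the same $\mathbf x$ and the multipliers $O_\nu\lambda_{S_\nu}$. If it returned nothing, it still does.

Define $y\in\mathbb R^m$ by $y_i=\lambda_i$ for $i\in S$ and $y_i=(b-A\mathbf x)_i$ otherwise. The candidate *succeeds* if it returns a pair with $y\ge0$.

The numbers $t_\nu$ will be nonzero only in Section 4.1. The main example is the following. Call $S$ *admissible* if $|S_\nu|\le n_\nu$ for all $\nu$. Then $M_S$ is almost surely nonsingular, since $\det M_S$ is a polynomial that is nonzero when $C=0$ and $B_S$ has full row rank. The *basic candidate* returns the unique pair supported in $S$ that satisfies (ii) with $t=0$; it returns nothing if $M_S$ is singular. We write $\mathbf x_S$ and $y_S$ for its vectors $\mathbf x$ and $y$. We have

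$$
b+AQ^{-1}d=H_Sy_S,\tag{8}
$$

where the $i$-th column of the nonsingular matrix $H_S$ is that of $-M$ for $i\in S$, and that of $I$ otherwise. In particular, (i) holds.

By Carathéodory's theorem, the multiplier in (7) can be chosen with admissible support. Hence, almost surely, the solutions of the GNEP are exactly the points $\mathbf x_S$ of the successful basic candidates.

**Lemma 3.2** *For any candidate, let $\Xi:=\operatorname{diag}(\operatorname{sgn}y)$. For every measurable set $\mathcal E$,*

$$\mathbb P(\text{it succeeds and }W\in\mathcal E)=2^{-m}\,\mathbb P(\text{it returns a pair and }\Xi W\in\mathcal E).$$

*In particular, the expected number of solutions of the GNEP is at most one.*

**Proof.** Almost surely $y$ has no zero entry, by (i) and because $b_i$ is independent of $(A,\mathbf x)$ for $i\notin S$. Flipping row $i$ preserves $\mathbf x$ and changes the sign of $y_i$ only. So, for a fixed sign matrix $\Xi_0$, the event $\{\Xi=\Xi_0,\ \Xi_0W\in\mathcal E\}$ says that the candidate succeeds on $\Xi_0W$ and that $\Xi_0W\in\mathcal E$. Since $\Xi_0W$ has the law of $W$, summing over the $2^m$ choices of $\Xi_0$ gives the identity. Finally, there are at most $2^m$ basic candidates. □

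Fix a family with at most $(8m)^N$ candidates for each support. In the decoupled model, we take the basic candidates only. For a returned pair with all $S_\nu\ne\emptyset$, define

$$
\omega:=\sqrt{1+\|\mathbf x\|^2},\qquad\omega_\nu:=\|\Sigma_\nu(\mathbf x,-1)\|,\qquad e_\nu:=\Sigma_\nu(\mathbf x,-1)/\omega_\nu,
$$

$$
\ell_\nu:=\|\lambda_{S_\nu}\|,\qquad u_\nu:=\lambda_{S_\nu}/\ell_\nu,\qquad z_\nu:=W_{S_\nu}^Tu_\nu-\sqrt{p_\nu}\,e_\nu .
$$

Then $g^\nu(\mathbf x)=\omega_\nu W_\nu e_\nu$ and $\omega_\nu^2=(V_0+V[\mathbf x])_\nu$. The vector $z=(z_1,\dots,z_N)$ is unchanged by flips and by the rotations in (iii). On the event $\|W\|=O(\sqrt n)$, which holds w.o.p., we have $\|z\|=O(\sqrt n)$.

The next lemma says that, at a successful candidate, no fixed quadratic form distinguishes $z$ from a standard Gaussian vector. The idea is to test the *sum of a player's rows*. This sum is Gaussian, and we show that it is also a noisy copy of $z_\nu$.

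**Lemma 3.3** *Let $H$ be a deterministic square matrix of order $N(n+1)$ with $\|H\|\le1$, and let $\delta>0$ be small. Then w.o.p. every successful candidate of the family has all $S_\nu\neq\emptyset$ and satisfies*

$$z^THz=\operatorname{tr}H+O(\delta n).$$

**Proof.** Call $S$ *balanced* if $\big||S_\nu|-p_\nu\big|\le\delta n$ for all $\nu$. By Hoeffding's inequality, the unbalanced sets are an exponentially small fraction of all sets. By Lemma 3.2, w.o.p. no candidate with unbalanced support succeeds.

Let $\bar w(W)$ be the vector with blocks $m_\nu^{-1/2}W_\nu^T\mathbf 1$. It is standard Gaussian, so w.o.p.

$$|\bar w^TH\bar w-\operatorname{tr}H|\le\delta n.\tag{9}$$

We claim that, for each single candidate with balanced support, the following holds w.o.p.: if the candidate returns a pair, then $\hat w:=\bar w(\Xi W)$ satisfies

$$
\hat w^TH\hat w-\operatorname{tr}H=\tfrac1\pi\big(z^THz-\operatorname{tr}H\big)+O(\delta n).\tag{10}
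$$

This suffices. Indeed, let $\mathcal E$ be the set where (9) holds but $|z^THz-\operatorname{tr}H|>K\delta n$, with $K$ large. By (10) and Lemma 3.2, the probability that the candidate succeeds and $W\in\mathcal E$ is at most $2^{-m}Ke^{-cn}$. A sum over at most $2^m(8m)^N$ candidates then gives the lemma.

To prove (10), we replace each $W_{S_\nu}$ by $O_\nu W_{S_\nu}$, where the $O_\nu$ are independent Haar orthogonal matrices. This changes neither the law of the data nor $\mathbf x$, $e_\nu$, $z$. We compute the contributions to $\sqrt{m_\nu}\,\hat w_\nu$ of the rows inside and outside $S_\nu$. All error estimates below hold w.o.p., by (F1) and (F2).

*Rows in $S_\nu$.* These contribute $W_{S_\nu}^TO_\nu^T\operatorname{sgn}(O_\nu u_\nu)$. Given $W$, the vector $O_\nu^T\operatorname{sgn}(O_\nu u_\nu)$ has squared norm $|S_\nu|$, and its law is invariant under orthogonal maps fixing $u_\nu$. Hence it equals

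$$
\|O_\nu u_\nu\|_1\,u_\nu+\big(|S_\nu|-\|O_\nu u_\nu\|_1^2\big)^{1/2}v_\nu,
$$

where $v_\nu$ is uniform on the unit sphere of $u_\nu^\perp$. Since $O_\nu u_\nu$ is a uniform unit vector, $\|O_\nu u_\nu\|_1=\sqrt{2p_\nu/\pi}+O(\delta\sqrt n)$.

Let $\vartheta_\nu$ be independent of everything else and distributed as one coordinate of a uniform unit vector of $\mathbb R^{S_\nu}$. Put $v'_\nu:=\vartheta_\nu u_\nu+(1-\vartheta_\nu^2)^{1/2}v_\nu$. (If nothing is returned, draw $v'_\nu$, and $\zeta_\nu$ below, independently with the stated laws.) The $v_\nu'$ are uniform unit vectors, independent of each other and of $W$, and $\|v_\nu'-v_\nu\|=O(\delta)$. Therefore the vectors $\zeta'_\nu:=W_{S_\nu}^Tv'_\nu$ are independent standard Gaussians, and the contribution is

$$
\sqrt{p_\nu}\Big(\sqrt{2/\pi}\;W_{S_\nu}^Tu_\nu+\sqrt{1-2/\pi}\;\zeta_\nu'\Big)+O(\delta n).\tag{11}
$$

*Rows outside $S_\nu$.* Condition on the rows in $S$ and on the auxiliary variables, so that $e_\nu$ is fixed. A remaining row $w_i$ of $W_\nu$ is multiplied by $-\operatorname{sgn}(w_i^Te_\nu)$. This sign is independent of the component of $w_i$ orthogonal to $e_\nu$. The contribution is therefore

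$$
\begin{aligned}
&-\sum_i|w_i^Te_\nu|\,e_\nu+\sqrt{m_\nu-|S_\nu|}\,(I-e_\nu e_\nu^T)\zeta_\nu\\
&\qquad=\sqrt{p_\nu}\Big(-\sqrt{2p_\nu/\pi}\;e_\nu+\zeta_\nu\Big)+O(\delta n),
\end{aligned}\tag{12}
$$

where the $\zeta_\nu$ are standard Gaussians, independent of each other and of the conditioning.

Adding (11) and (12) and dividing by $\sqrt{2p_\nu}$, we get

$$
\hat w=\pi^{-1/2}z+\zeta''+O(\delta\sqrt n),\qquad\zeta'':=\sqrt{\tfrac12}\,\zeta+\sqrt{\tfrac12-\tfrac1\pi}\,\zeta'.
$$

The vector $\zeta''$ is centered Gaussian with covariance $(1-1/\pi)I$, so $\zeta''^TH\zeta''=(1-1/\pi)\operatorname{tr}H+O(\delta n)$.

It remains to bound the mixed terms. The vector $h:=(H+H^T)z$ depends only on $W_S$ and has norm $O(\sqrt n)$. Conditioning on $W_S$ gives

$$h^T\zeta=O(\delta n),\qquad h^T\zeta'=\sum_\nu(W_{S_\nu}h_\nu)^Tv_\nu'=O(\delta n).$$

This proves (10). □

We also need some a priori bounds. Call $S$ *regular* if $\|B_S^Tv\|\ge c_0\sqrt n\,\|v\|$ for all $v$. All but an exponentially small fraction of the sets $S$ satisfy $|S_\nu|\le n_\nu-n/(8\kappa^2)$ for all $\nu$. By (F1), we can therefore fix $c_0>0$ such that

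$$
2^{-m}\sum_S\mathbb P(S\text{ is not regular})\le Ke^{-cn}.\tag{13}
$$

Regularity is invariant under flips. By Lemma 3.2, w.o.p. every successful candidate has regular support.

Suppose that $S$ is regular, $\lambda$ is supported in $S$, and $Q\mathbf x+d+B^T\lambda=0$. Then

$$
\|\lambda\|\le K(\|d\|+\|\mathbf x\|)/\sqrt n,\qquad\|\mathbf x\|\le K\big(\|d\|+\|B_S\mathbf x\|/\sqrt n\big).\tag{14}
$$

The first bound is immediate. For the second, let $\mathbf x'$ be the least-norm solution of $B_S\mathbf x'=B_S\mathbf x$, and use $(Q\mathbf x+d)^T(\mathbf x-\mathbf x')=0$ together with Assumption 2.1(a).

**Proposition 3.4** *In either model, let $\varepsilon>0$. Then w.o.p., for every successful candidate of the family, $\|\lambda\|\le K\omega/\sqrt n$ and there is a $\tau\in[0,K]^N$ such that $f(\tau)\le p+\varepsilon n\mathbf 1$ and*

$$
\big\|[\mathbf x]-[R(\tau)d]-\Gamma(\tau)(V_0+V[\mathbf x])\big\|\le\varepsilon\omega^2.\tag{15}
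$$

*For basic candidates, one can take $\tau=\tau^*$.*

**Proof.** The bound on $\lambda$ follows from (14). We also have $c\,\omega\le\omega_\nu\le K\omega$. This is clear in the coupled model. In the decoupled model, $B_S\mathbf x=b_S$, so that (14) gives $\omega\le K$, while $\omega_\nu\ge1/\kappa$. Consequently

$$\tau_\nu:=\ell_\nu\sqrt{p_\nu}/\omega_\nu\in[0,K].$$

Since $\sigma_{\nu\nu}=1$, we have $B^T\lambda=\sum_\nu\ell_\nu P_\nu W_{S_\nu}^Tu_\nu=\sum_\nu\ell_\nu P_\nu z_\nu+T\mathbf x$. The two conditions in Definition 3.1(ii) thus give

$$
\mathbf x=-R(\tau)d-\sum_\nu\ell_\nu R(\tau)P_\nu z_\nu,\qquad z_\nu^T\Sigma_\nu(\mathbf x,-1)=t_\nu\ell_\nu-\sqrt{p_\nu}\,\omega_\nu.\tag{16}
$$

For a deterministic $\tau$, and with $\mathbb 1$ denoting an indicator, Lemma 3.3 yields for all players $\nu,\mu,\iota$

$$
\begin{aligned}
z_\nu^T\Sigma_\nu\big(R(\tau)P_\mu z_\mu,0\big)&=\mathbb 1_{\nu=\mu}\operatorname{tr}R_{\nu\nu}(\tau)+O(\delta n),\\
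\big(P_\iota R(\tau)P_\nu z_\nu\big)^TR(\tau)P_\mu z_\mu&=\mathbb 1_{\nu=\mu}\|R_{\iota\nu}(\tau)\|_F^2+O(\delta n).
\end{aligned}
$$

Applied to rank-one matrices with tolerance $\delta^2$, it also yields

$$
z_\nu^T\Sigma_\nu\big(R(\tau)d,1\big)=O(\delta\sqrt n),\qquad\big(P_\iota R(\tau)d\big)^TR(\tau)P_\nu z_\nu=O(\delta\sqrt n).
$$

We impose these estimates on a $\delta$-net of $[0,K]^N$, whose size does not depend on $n$. Since $R(\cdot)$ is Lipschitz and $\|z\|=O(\sqrt n)$, they then hold for all $\tau\in[0,K]^N$, including the random one above.

Insert the first equation of (16) into the second and multiply by $\sqrt{p_\nu}/\omega_\nu$. As $\ell_\mu=O(\omega/\sqrt n)$, this gives

$$f_\nu(\tau)+t_\nu\tau_\nu=p_\nu+O(\delta n).\tag{17}$$

Taking squared block norms in the first equation of (16) gives

$$
\|x^\iota\|^2=\|P_\iota R(\tau)d\|^2+\sum_\nu\ell_\nu^2\|R_{\iota\nu}(\tau)\|_F^2+O(\delta\omega^2).
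$$

Because $\ell_\nu^2=\tau_\nu^2\omega_\nu^2/p_\nu$, the first assertion follows for $\delta$ small.

For a basic candidate, $t=0$. Then (17) and $f_\nu(\tau)\le\kappa\tau_\nu n$ give $\tau_\nu\ge c$, so $\tau=\tau^*+O(\delta)$ by Lemma 2.2. Replacing $\tau$ by $\tau^*$ changes the left side of (15) by $O(\delta\omega^2)$. □

**Proof of Theorem 2.5(a).** Apply Proposition 3.4 to the basic candidates and multiply by the vector $\psi$ from (5). W.o.p., every solution satisfies

$$
(\Lambda-1)\,\psi^T[\mathbf x]+\psi^T[Rd]+\psi^T\Gamma\mathbf 1=O(\varepsilon\omega^2).
$$

If $\Lambda\ge1+\eta$, the left side is at least $c(1+\|\mathbf x\|^2)=c\,\omega^2$. For $\varepsilon$ small this is impossible. □

## 4 Convergence of the Penalty Algorithm

Throughout this section, $\Lambda\le1-\eta$. For $h\in\mathbb R^m$, consider the standard Nash problem with objective functions $\theta_\nu$ and constraints $B\mathbf x\le h$. On the event (3), it has a unique solution $\Phi(h)$ for every $h$.

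For admissible $S$, let $\mathbf x_S(h)$ and $y_S(h)$ be the vectors of the basic candidate of this decoupled problem. Both are affine in $h$, and $y_S(\cdot)$ is bijective. We denote the linear part of $\mathbf x_S(\cdot)$ by $L_S$. The closed polyhedra $\{h:y_S(h)\ge0\}$ cover $\mathbb R^m$, and $\Phi=\mathbf x_S(\cdot)$ on each of them. We first study the iteration

$$
\mathbf x^{k+1}=\Phi(h^k),\qquad h^k:=b-C\mathbf x^k,\tag{18}
$$

and afterwards show that it coincides with Algorithm 2.4.

We do not prove that (18) is a contraction on $\mathbb R^n$. We prove contraction on a random subspace of dimension proportional to $n$, and then show that the first iterates see only such a subspace.

Let $a:=(I-\Gamma)^T\psi$. Since $V\ge I$ entrywise, (5) gives $\psi^T\Gamma\le\Lambda\psi^T$. Therefore

$$
\eta\psi\le a\le\psi,\qquad\psi^T\Gamma(V-I)=\Lambda\psi^T-\psi^T\Gamma\le\Lambda a^T.\tag{19}
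$$

For vectors with $N$ blocks, put $\|u\|_a^2:=a^T[u]$. Set $r:=1-\eta/4$.

Write $C=(C_1,\dots,C_N)$, where $C_\mu$ has $n_\mu$ columns. Let $G=(G_1,\dots,G_N)$ be independent of $(B,b)$ and have independent columns, where $G_\mu$ has $s$ columns, each distributed like a column of $C_\mu$. We say that an admissible set $S$ is *met* if $y_S(h)\ge0$ for some $h\in b+\operatorname{range}G$.

**Lemma 4.1** *There is a constant $\alpha>0$ such that, for $s=\lfloor\alpha n\rfloor$, we have $s\le\min_\mu n_\mu$, and w.o.p. every set $S$ that is met is regular and satisfies*

$$\|L_SGu\|_a\le r\|u\|_a\qquad\forall u\in\mathbb R^{Ns}.\tag{20}$$

**Proof.** Call an admissible set *bad* if it is not regular or violates (20). This property is invariant under simultaneous flips of the rows of $(B,b,G)$.

We first estimate the average probability of being bad. Fix $u$ with $\|u\|_a=1$, and let $h'$ be an independent centered Gaussian vector with covariance $\varepsilon I$. Each of the two vectors $h^\pm:=Gu\pm h'$ is independent of $B$ and has independent Gaussian entries, with block variances $V_0=(V-I)[u]+\varepsilon\mathbf 1$.

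Apply Proposition 3.4 to the decoupled model with $d=0$ and right-hand side $h^\pm$. This requires a larger $\kappa$, depending on $\varepsilon$, which affects only the probability bound for (15). W.o.p. the solution $\mathbf x$ satisfies

$$[\mathbf x]=\Gamma\big((V-I)[u]+\varepsilon\mathbf 1+[\mathbf x]\big)+O(\varepsilon\omega^2).$$

Multiplying by $\psi$ and using (19), we get $\|\mathbf x\|_a^2\le\Lambda+O(\varepsilon)(1+\|\mathbf x\|_a^2)$. We fix $\varepsilon$ so small that this implies $\|\mathbf x\|_a\le1-\eta/3$.

In the decoupled model, almost surely at most one basic candidate succeeds, because its support must be the active set of the unique solution. Its point is $L_Sh^\pm$. Lemma 3.2 therefore gives

$$
2^{-m}\sum_{S\text{ admissible}}\mathbb P\big(\|L_Sh^\pm\|_a>1-\eta/3\big)\le Ke^{-cn}.
$$

Since $Gu=(h^++h^-)/2$, the same bound holds for $L_SGu$. Its constants depend neither on $u$ nor on $\alpha$.

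The unit sphere of $\|\cdot\|_a$ has an $\eta/12$-net with at most $(36/\eta)^{Ns}$ points, and $(1-\eta/3)/(1-\eta/12)\le r$. Together with (13), this shows that

$$
2^{-m}\sum_{S\text{ admissible}}\mathbb P(S\text{ is bad})\le(36/\eta)^{Ns}Ke^{-cn}.\tag{21}
$$

Now fix $S$. The coordinates of $y_S(b+Gu)$ are $m$ affine functions of $u\in\mathbb R^{Ns}$. Given $(B,G)$, their constant terms have a joint density. So, almost surely, any of these functions that vanish at a common point have linearly independent gradients. It follows that the affine space $\mathcal Y:=\{y_S(b+Gu):u\in\mathbb R^{Ns}\}$ meets the interior of every closed orthant that it meets.

The number of these orthants is thus bounded by the number of regions of an arrangement of $m$ hyperplanes in $\mathbb R^{Ns}$. This is at most $\sum_{i\le Ns}\binom mi\le(em/(Ns))^{Ns}$. Flips act on $\mathcal Y$ by changing signs of coordinates, and $S$ is met exactly when $\mathcal Y$ meets $\mathbb R^m_+$. Averaging over all flips gives

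$$
\mathbb P(S\text{ is met and bad})\le2^{-m}\Big(\frac{em}{Ns}\Big)^{Ns}\,\mathbb P(S\text{ is bad}).
$$

Sum over $S$ and use (21). Since $m\le2n$, the result is exponentially small if $\alpha$ is small enough. □

**Lemma 4.2** *Let $\mathbf v_1,\dots,\mathbf v_{s'}\in\mathbb R^n$, with $s'\le s$, be such that each $\mathbf v_j$ is a measurable function of $B,b,C\mathbf v_1,\dots,C\mathbf v_{j-1}$. Then there are random matrices $U_\mu\in\mathbb R^{n_\mu\times s}$ with orthonormal columns such that the range of $U_\mu$ contains the $\mu$-th block of every $\mathbf v_j$, and $(B,b,C_1U_1,\dots,C_NU_N)$ has the law of $(B,b,G)$.*

**Proof.** At stage $j$, obtain the $j$-th column of each $U_\mu$ by a Gram-Schmidt step from the $\mu$-th block of $\mathbf v_j$. If that block lies in the span of the earlier columns, or if $j>s'$, choose a new orthogonal unit vector by a fixed rule.

The new columns are determined by $B$, $b$, and the images under the $C_\mu$ of the earlier columns. The rows of the $C_\mu$ are independent isotropic Gaussians (or zero). By induction, given this information, the restrictions of the $C_\mu$ to the orthogonal complements of the earlier columns retain their original independent Gaussian laws. So the images of the new columns have the required law and are independent of the past. □

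These two lemmas will produce an approximate solution with exponentially small error. The next one turns it into an exact solution. Here $y_S$, without argument, refers to the coupled problem.

**Lemma 4.3** *Let $0<\vartheta\le n^{-2}$. With probability at least $1-Kn^2\vartheta-Ke^{-cn}$, every admissible $S$ with $y_S\ge-\vartheta\mathbf 1$ satisfies $y_S>\vartheta\mathbf 1$.*

**Proof.** We restrict attention to the flip-invariant event $\|M\|\le Kn$. By (8), given $A$, the vector $y_S$ is Gaussian with covariance at least $(Kn)^{-2}I$. So any $i$ specified entries all lie in $[-\vartheta,\vartheta]$ with probability at most $(Kn\vartheta)^i$.

Let $J$ be the number of entries in $[-\vartheta,\vartheta]$. The set $S$ violates the assertion for no flip if $J=0$, and for $2^J\le2(2^J-1)$ flips otherwise. The number $2^J-1$ counts the nonempty sets of such entries. Hence the probability of a violation by $S$ is at most

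$$2^{1-m}\big((1+Kn\vartheta)^m-1\big)\le2^{-m}Kn^2\vartheta.$$

Summing over $S$ completes the proof. □

**Proof of Theorem 2.5(b).** Let $\bar r:=1-\eta/5$ and $j:=\lfloor(s-1)/2\rfloor$. Run (18). Let $S$ be the first admissible set, in a fixed order, with $y_S(h^j)\ge0$, and put $Z:=L_SC$. (If $Bv<0$ is unsolvable, set $\Phi=0$ and $S=\emptyset$, so that everything is defined.)

For each of the $n$ coordinate vectors $\mathbf e$, Lemma 4.2 applies to the sequence

$$\mathbf x^0,\dots,\mathbf x^j,\ \mathbf e,\ Z\mathbf e,\dots,Z^{j-1}\mathbf e.$$

W.o.p. the conclusion of Lemma 4.1 holds for all $n$ resulting matrices $G=(C_1U_1,\dots,C_NU_N)$. For any $\mathbf v$ in the span of such a sequence, we have $C\mathbf v=Gu$ for some $u$ with $[u]=[\mathbf v]$.

*Contraction up to step $j$.* For $1\le k\le j$, the segment from $h^{k-1}$ to $h^k$ lies in $b+\operatorname{range}G$. It splits into finitely many intervals, on each of which $\Phi$ is the affine map of a set that is met. By (20),

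$$\|\mathbf x^{k+1}-\mathbf x^k\|_a\le r\|\mathbf x^k-\mathbf x^{k-1}\|_a.$$

Regularity and (14) give $\|\mathbf x^1\|\le K$. Hence

$$\|\mathbf x^{k+1}-\mathbf x^k\|\le Kr^k,\qquad0\le k\le j.\tag{22}$$

The set $S$ is also met, so $\|Z^k\mathbf e\|_a\le r^k\|\mathbf e\|_a$ and therefore $\|Z^k\|\le K\sqrt n\,r^k$ for $k\le j$. Since $j$ is proportional to $n$, this gives $\|Z^j\|\le\bar r^{\,j}$. It follows that

$$\|Z^k\|\le K\sqrt n\,\bar r^{\,k}\quad\forall k\ge0,\qquad\|(I+Z)^{-1}\|\le K\sqrt n.\tag{23}$$

*Existence and uniqueness.* The affine map $\mathbf x\mapsto\mathbf x_S(b-C\mathbf x)$ has linear part $-Z$ and sends $\mathbf x^j$ to $\mathbf x^{j+1}$. By (22) and (23), it has a fixed point $\bar{\mathbf x}$ with $\|\bar{\mathbf x}-\mathbf x^j\|\le K\sqrt n\,r^j$. This fixed point is the point of the basic candidate of the coupled problem, and $y_S=y_S(b-C\bar{\mathbf x})$.

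Since $S$ is regular, (14) with $d=0$ shows that the linear part of $y_S(\cdot)$ has norm at most $K$. Thus

$$\|y_S(b-C\mathbf x)-y_S\|\le K\sqrt n\,\|\mathbf x-\bar{\mathbf x}\|\qquad\forall\mathbf x.\tag{24}$$

Taking $\mathbf x=\mathbf x^j$ gives $y_S\ge-Knr^j\mathbf 1$. By Lemma 4.3 with $\vartheta=r^{j/2}$, w.o.p. $y_S>r^{j/2}\mathbf 1$. So $\bar{\mathbf x}$ solves the GNEP. By Lemma 3.2,

$$\mathbb P(\text{at least one solution})+\mathbb P(\text{at least two solutions})\le1.$$

Hence w.o.p. the solution is unique.

*Convergence.* We show by induction that $\mathbf x^k-\bar{\mathbf x}=(-Z)^{k-j}(\mathbf x^j-\bar{\mathbf x})$ for $k\ge j$. If this holds for $k$, then (23) gives

$$\|\mathbf x^k-\bar{\mathbf x}\|\le Kn\,r^j\,\bar r^{\,k-j}\le\bar r^{\,k}.$$

By (24), $y_S(h^k)\ge(r^{j/2}-Kn^{3/2}r^j)\mathbf 1>0$. So $\mathbf x^{k+1}=\mathbf x_S(h^k)$, and the formula holds for $k+1$. Combined with (22), this gives $\|\mathbf x^k-\bar{\mathbf x}\|\le K\bar r^{\,k}$ for all $k$.

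In particular, $\bar{\mathbf x}$ and all iterates are bounded by $K$. Formula (6) now follows from (15), since $\|(I-\Gamma V)^{-1}\|\le K$ by (5).

*Penalization.* Every step of (18) uses a regular set. By (14), its multiplier satisfies $\|\lambda\|_1\le\sqrt m\,\|\lambda\|\le\bar\rho$ for a constant $\bar\rho$. Let $v^0:=A_{\nu\nu}(\mathbf x^{k+1})^\nu-(h^k)^\nu$, so that $v^0\le0$ and $(\lambda^\nu)^Tv^0=0$. If $\rho_\nu$ is at least the dual norm of $\lambda^\nu$, and in particular if $\rho_\nu\ge\bar\rho$, then

$$
\rho_\nu\|v_+\|_\gamma\ge(\lambda^\nu)^Tv_+\ge(\lambda^\nu)^T(v-v^0)\qquad\forall v.\tag{25}
$$

Thus $\lambda^\nu$ is a subgradient of $\rho_\nu\|(\cdot)_+\|_\gamma$ at $v^0$. Consequently $\Phi(h^k)$ is the unique solution of Step 1, and Algorithm 2.4 generates the sequence (18). □

**Remark 4.4** Lemma 4.3 with $\vartheta=n^{-4}$ and (24) show that, with probability $1-O(n^{-2})$, the subproblems have active set $S$ after $O(\log n)$ iterations. One linear system then gives the exact solution. □

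### 4.1 Exactness of the Single Penalized Game

**Proof of Theorem 2.6.** The hypothesis covers $\tau=\tau^*$, so Theorem 2.5(b) applies. By (14), the solution $\bar{\mathbf x}$ has a multiplier with $\|\lambda\|\le K/\sqrt n\le1$. By the argument of (25), it solves the PNEP. Conversely, a feasible solution of the PNEP solves the GNEP. It remains to exclude infeasible solutions of the PNEP.

Let $\mathbf x$ be one, and let $\mathcal I\ne\emptyset$ be the set of players with $g^\nu_+(\mathbf x)\ne0$. The optimality conditions give $Q\mathbf x+d+B^T\lambda=0$, with $\lambda^\nu=\rho_\nu g_+^\nu/\|g_+^\nu\|$ for $\nu\in\mathcal I$. For $\nu\notin\mathcal I$, the vector $\lambda^\nu\ge0$ is complementary to $g^\nu(\mathbf x)$, and we may assume that it has at most $n_\nu$ nonzero entries.

Let $S$ be the support of $\lambda$, let $t_\nu:=\|g_+^\nu(\mathbf x)\|/\rho_\nu$, and let $\Theta(t):=\operatorname{diag}(t_\nu I_{|S_\nu|})$. Then $y\ge0$, and

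$$
\begin{gathered}
-(M_S+\Theta(t))\lambda_S=b_S+A_SQ^{-1}d,\\
t_\nu>0,\ \ \|\lambda^\nu\|=\rho_\nu\quad(\nu\in\mathcal I),\qquad t_\nu=0\quad(\nu\notin\mathcal I).
\end{gathered}\tag{26}
$$

We show that the solutions of (26) form a family of candidates. Fix $S$, $\mathcal I$, and $A$. The second line of (26) defines a manifold of dimension $|S|$, which the left side of the first line maps smoothly into $\mathbb R^{|S|}$. The polynomial $\det(M_S+\Theta(t))$ in $(t_\nu)_{\nu\in\mathcal I}$ is almost surely nonzero, because its leading coefficient is $\det M_{S'}$ for the admissible set $S'=\bigcup_{\nu\notin\mathcal I}S_\nu$.

The points of the manifold at which this determinant or some $\lambda_i$, $i\in S$, vanishes form a null set, and so does their image. Since $b_S$ has a density, almost surely no solution of (26) is such a point. By Sard's theorem, almost surely all solutions are isolated.

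By Cramer's rule, the solutions then correspond one-to-one to certain isolated real zeros $t$ of a system of polynomials of degree at most $2m$ in at most $N$ variables. A real variety in $\mathbb R^N$ defined by polynomials of degree at most $D$ has at most $D(2D-1)^{N-1}$ connected components [18]. So (26) has at most $(4m)^N$ solutions.

List the solutions with $M_S+\Theta(t)$ nonsingular in the lexicographic order of $t$. Let the $i$-th rule return the $i$-th solution, with $\mathbf x=-Q^{-1}(d+B^T\lambda)$, if the list is finite and has at least $i$ members. The rotations in Definition 3.1(iii) preserve $t$, so these rules are candidates. Allowing for all choices of $\mathcal I$, there are at most $(8m)^N$ for each support. Almost surely, every infeasible solution of the PNEP comes from a successful one.

Apply Proposition 3.4 with $\varepsilon\le\eta/(2\kappa)$. The resulting $\tau$ satisfies $f(\tau)\le(1+\eta)p$, so $\Lambda(\tau)\le1-\eta$. The matrix $\Gamma(\tau)V$ is nonnegative and bounded, and $|\det(I-\Gamma(\tau)V)|\ge\eta^N$. Hence $\|(I-\Gamma(\tau)V)^{-1}\|\le K$, and (15) gives $\omega^2\le K+K\varepsilon\omega^2$.

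For $\varepsilon$ small, we conclude that $\omega\le K$, and so $\|\lambda\|\le K/\sqrt n<1$. This contradicts $\|\lambda^\nu\|=\rho_\nu\ge1$ for $\nu\in\mathcal I$. □

## 5 Conclusions

For linear-quadratic GNEPs satisfying Assumption 2.1, a single number governs existence, uniqueness, and the convergence of a penalty method. This answers, for this model, the two questions from [14] recalled in the introduction. Above the threshold, unbounded iterates are unavoidable because there is no solution. Below it, a positive definite Jaco-Hessian reduces the GNEP to a short sequence of strongly monotone problems.

Several points remain open. We have not treated the critical window $\Lambda=1+o(1)$ or a growing number of players. The proofs use that the constraints are centered and Gaussian, and they do not cover additional bounds on the variables, which the test problems of [14] contain. Theorem 2.6 is restricted to $\gamma=2$, and we have shown that its hypothesis reaches the existence threshold only in the setting of Corollary 2.7. For instances like those of Example 2.9, it would be interesting to know whether the single penalized game has infeasible solutions even when Algorithm 2.4 converges.
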